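# Neuron Alignment and Convergence in Two-layer ReLU Networks with Small Initialization Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks trained for binary classification by full-batch gradient descent, with a small step size and a small random initialization. For several special families of data, the directions with which the neurons align and the classifier that results are known explicitly. We prove that no algorithm can provide such a description for general data, even linearly separable data. From any two-counter machine we compute a finite training set with the following property. If the machine accepts, the network fits 99% of the data, and if it rejects, the network fits at most 1%. This holds with high probability, at any prescribed width, and for all sufficiently small step sizes and initialization scales, with no relation between the two. The verdict also determines the direction of early alignment and the limiting label of a test point. The undecidability carries over to gradient flow, understood as the limit of gradient descent, and no computable bound says how small is sufficiently small.

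## 1 Introduction

A neural network can usually represent many classifiers, and training picks one of them. The choice is best understood when both the step size and the initial weights are small. In this regime the neurons of a two-layer ReLU network first rotate toward a few directions that depend on the data, and only then grow in norm [1]. The whole trajectory has been described for orthogonally separable data [2, 3], for orthogonal data [4, 5], for data correlated with a teacher neuron [6] and, with leaky ReLU, for symmetric linearly separable data [7]. In particular, Min, Mallada and Vidal [3] give explicit bounds on the alignment time and on the required initialization scale, and deduce that the loss converges to zero.

Each of these results restricts the data severely. For general data, early alignment is known to take place in a suitable sense [8, 9], and it can prevent the network from fitting the data [8]. What is missing is a rule that reads a training set and says which directions the neurons select and whether the data get fitted. One might expect small steps and small weights to simplify training enough for such a rule to exist, even if it is expensive to evaluate.

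**Paper contributions:** We show that there is no such rule.

- We give a reduction from two-counter machines to linearly separable training sets. The verdict of the machine determines the alignment direction, the training accuracy and the limiting classifier (Theorem 1).
- Consequently, these quantities are undecidable in the limit of small step size and small initialization, in whichever order the two limits are taken (Corollary 1).
- The scale at which the limiting behavior sets in has no computable lower bound (Corollary 2).

Only the training set is designed. The network, the loss and the optimizer are standard, and the initialization is the balanced Gaussian one of [3].

**Notations:** We write $\sigma(u)=\max\{u,0\}$, and $\|\cdot\|$ for the Euclidean norm. The *pre-activation* of an input $x$ at a neuron $w$ is $\langle w,x\rangle$. The input is *active* if this number is positive. For a named unit vector $e_k$ we write $w[k]=\langle w,e_k\rangle$.

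## 2 Preliminaries

We first fix the setting, and then recall how it is usually analyzed.

### 2.1 Problem setting

A training set is a finite list of pairs $(x_i,y_i)\in\mathbb Q^D\times\{\pm1\}$, with repetitions allowed. The network and the loss are

$$f(x)=\sum_{j=1}^h v_j\,\sigma(\langle w_j,x\rangle),\qquad \mathcal L=\sum_i\ell(y_if(x_i)),$$

where $\ell(u)=e^{-u}$ or $\ell(u)=2\log(1+e^{-u})$. The factor 2 only rescales the step size. Define the residuals $r_i=-\ell'(y_if(x_i))>0$. Gradient descent with step size $\eta$ and the convention $\sigma'(0)=0$ performs the simultaneous updates

$$w_j\leftarrow w_j+\eta v_j\sum_{i:\langle w_j,x_i\rangle>0}r_iy_ix_i,\qquad v_j\leftarrow v_j+\eta\sum_i r_iy_i\,\sigma(\langle w_j,x_i\rangle).\tag{1}$$

We write $f_t$ for the network after $t$ steps. Its *accuracy* is the fraction of indices $i$ with $y_if_t(x_i)>0$.

The initialization is

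$$w_j(0)=\epsilon\,\xi_j,\qquad v_j(0)=\pm\|w_j(0)\|,\qquad \xi_1,\dots,\xi_h\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_D).\tag{2}$$

A neuron is *positive* or *negative* according to the sign of $v_j(0)$. The signs are arbitrary, provided that both occur.

### 2.2 Alignment with small initialization: an overview

**Prior analysis:** While the weights are small, every residual is close to 1. Each positive neuron then performs, approximately, gradient ascent on the piecewise linear function

$$G(w)=\sum_iy_i\,\sigma(\langle w,x_i\rangle),\tag{3}$$

and each negative neuron performs gradient descent on it [1]. The usual analysis passes to the limit $\eta\to0$ and follows the activation pattern of each neuron. On orthogonally separable data, this pattern changes at most once per training point [3].

**What this leaves open:** The limit $\eta\to0$ is a differential inclusion, which can have several solutions. It is customary to single out solutions by appealing to what gradient descent would do [3, 5]. On general data, however, an open set of initializations can be driven to a place where many activation boundaries meet. The continuation may then depend on the iterates at the scale of a single step.

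**Goal of this paper:** We ask whether the limiting behavior of (1)–(2) as $\eta,\epsilon\to0$ can be determined from the training set at all.

## 3 Undecidability of Training with Small Initialization

A *two-counter machine* is a finite program acting on two nonnegative integer counters, both initially zero. Its instructions are of three kinds:

- increment a counter and jump;
- test a counter, jumping to one place if it is zero, and otherwise decrementing it and jumping to another;
- halt with verdict $+$ (accept) or $-$ (reject).

These machines effectively simulate Turing machines [10]. The existence of recursively inseparable sets [11] therefore gives the following classical statement.

**Fact 1.** *No algorithm halts on every two-counter machine, outputs $+$ on all machines that accept, and outputs $-$ on all machines that reject.*

### 3.1 Main results

**Theorem 1.** *From a two-counter machine $\mathcal M$, a width $h\ge2$ and a rational $\delta\in(0,\frac1{10}]$, one can compute*

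- *a linearly separable training set, a test input $x_*$ and a time $T$;*
- *two vectors $\bar w_+,\bar w_-$ that make an angle larger than $\pi/3$;*
- *two networks $f_+,f_-$ of width two with $f_+(x_*)>0>f_-(x_*)$;*

*with the following property. If $\mathcal M$ halts with verdict $\omega\in\{+,-\}$, then there is $\eta_0>0$ such that, with probability at least $1-\delta$ over $\xi_1,\dots,\xi_h$, for all $\eta,\epsilon\in(0,\eta_0]$:*

1. *(Early alignment) At step $\lceil T/\eta\rceil$ all weights are $O(\epsilon)$, and every positive neuron is within angle $\delta$ of $\bar w_\omega$.*
2. *(Final convergence) At every step $t\ge T/\eta$, the accuracy is at least $1-\delta$ if $\omega=+$, and at most $\delta$ if $\omega=-$. Moreover, for every $x$,*
$$\lim_{t\to\infty}\frac{f_t(x)}{\log t}=f_\omega(x).$$

The training set and $T$ are computed from the text of $\mathcal M$, without running it. Only $\eta_0$ depends on the running time.

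**Corollary 1.** *Fix $h\ge2$. No algorithm halts on every linearly separable training set and distinguishes between the following two cases:*

- *for all sufficiently small $\eta$ and $\epsilon$, with probability at least $0.99$, the accuracy is eventually at least $0.99$;*
- *for all sufficiently small $\eta$ and $\epsilon$, with probability at least $0.99$, the accuracy is eventually at most $0.01$.*

*The same is true for the sign of the limiting prediction at a given test input, and for the choice between two given alignment directions. The statements about accuracy and alignment also hold for the gradient flow trajectories that arise as limits of (1) when $\eta\to0$ with $\epsilon$ fixed and sufficiently small.*

**Corollary 2.** *Fix $h$ and $\delta$. No total computable function of $\mathcal M$ with positive rational values is a valid choice of $\eta_0$ in Theorem 1 for all halting machines.*

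The proofs are in Appendices A–E. We add some remarks.

**A simple limit that cannot be predicted:** On the instances of Theorem 1, training has its familiar form. The neurons align in a time independent of $\eta$ and $\epsilon$. The normalized classifier converges to a network with two neurons, which does not depend on $\eta$, on $\epsilon$, or (with high probability) on the random draw. There are only two candidates for this limit, and both are known in advance.

**Consequences for implicit bias:** Any characterization of the learned classifier that can always be evaluated in finite time must be wrong on some training set. This covers, for example, the minimization of a semialgebraic objective computed from the data, and any finite search over activation patterns. Corollary 2 shows in addition that explicit smallness conditions, like the one in [3], cannot be given for gradient descent on all data.

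**Scope:** The theorem is a worst-case statement in exact arithmetic, and it uses exact linear relations among the inputs. It concerns the limit $\eta,\epsilon\to0$, not one run with prescribed $\eta$ and $\epsilon$. It says nothing about machines that do not halt. Even in the accepting case, up to a fraction $\delta$ of the training points remains unfitted.

### 3.2 Comparison with prior work

**Alignment and implicit bias:** The works [2–7] identify the limit on special data. Among negative results, Boursier and Flammarion [8] show that alignment can lead to a spurious stationary point. Vardi and Shamir [12] show that, under the square loss, the bias of a single ReLU neuron is not captured by any nontrivial regularizer of the parameters. These results refute particular descriptions of the limit. Corollary 1 refutes every computable one.

**Complexity of training:** Finding optimal weights is NP-hard [13] and $\exists\mathbb R$-complete [14]. Finding an approximate KKT point of a smooth function on a polytope is $\mathrm{PPAD}\cap\mathrm{PLS}$-complete [15]. These problems are decidable, and they do not ask which solution training selects.

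The closest work we know is that of Chatziafratis, Roughgarden and Wang [16]. They encode polynomial-space computations in *online* gradient descent on a designed sequence of examples. Šíma and Orponen [17] encode such computations in continuous-time Hopfield networks. Our simulation has no space bound, uses no ordering of the examples, and starts from random weights.

**Undecidability in dynamics:** Recurrent networks [18], piecewise affine maps [19] and piecewise constant vector fields [20] can simulate Turing machines. There the update rule and the initial state are both designed. Here the update is an arbitrarily small gradient step. Our result resembles the undecidability of the spectral gap [21] in that it concerns a limit of finite systems. We take the use of counter machines from this tradition, and one termination argument from the perceptron convergence theorem [22].

### 3.3 Proof sketch

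Call $s_t=\eta|v_j(t)|$ the *stride* of a neuron. By (1), an active point $x$ with label $-1$ moves a positive neuron by almost exactly $-s_tx$. Every positive neuron runs its own copy of the machine during the alignment phase.

**Finite control:** The state $q$ is stored as a token of size one stride in a coordinate $e_q$. A negatively labeled input $e_q-e_{q'}$, with a suitable threshold, is active only when the token is at $q$. One gradient step then moves the token to $q'$.

**Unbounded memory:** Such moves give only finitely many states. The counters live at a finer scale, and they exist because the second layer is trained. The stride grows slowly: $\Delta_t=s_{t+1}-s_t$ is of order $\eta s_t$. Hence a move followed by the opposite move leaves a residue,

$$-s_t+s_{t+1}=\Delta_t,\qquad\text{or}\qquad s_t-s_{t+1}=-\Delta_t.$$

These residues are the increments and decrements. On the order of $1/\eta$ of them fit within one stride, so they do not disturb the control. An input whose activation boundary lies exactly at zero detects a negative counter. It responds with a move on the scale of a stride, which the control can read. For a fixed training set, the number of operations that are simulated correctly tends to infinity as $\eta,\epsilon\to0$.

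**Forgetting the initialization:** This takes three rounds. A large group of nearly orthogonal inputs first moves every positive neuron close to a prescribed direction in the coordinates that matter. A narrow cone then collapses the coordinates used by the machine to size $O(\eta)$. Finally, the program itself decrements its counters until they have size $O(\eta^2)$.

**Amplifying the verdict:** A token in a halting state activates a positively labeled input, and the token then grows. This activates one of two heavy inputs, which captures the neuron for the rest of training. The accepting one is repeated until it forms most of the training set.

## 4 Conclusion

We showed that the alignment direction, the training accuracy and the limiting classifier of a two-layer ReLU network are undecidable in the regime of small steps and small random initialization. Assumptions on the data are therefore unavoidable in any effective theory of this regime, and linear separability is not a sufficient assumption. It remains open whether undecidability persists for linearly independent inputs, for a fixed step size, or under the promise that the loss tends to zero.

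## A Construction of the Training Set

### A.1 The control graph

A *transition* $(q,q',i,\kappa,\theta)$ has a source state $q$, a target state $q'\neq q$, a counter index $i\in\{1,2\}$, an integer *kick* $\kappa$ with $|\kappa|\le3$, and a threshold $\theta$.

We use two operations on counter $i$. Each begins with a *waiting transition*, which has $\kappa=0$ and $\theta=1$. The remaining transitions have $\theta=\frac12$ unless stated otherwise.

- $\mathrm{ADD}_i(k)$, for $k\in\{1,3\}$, continues along a path with kicks $-k,\ k-1$.
- $\mathrm{TEST}_i$ continues along a path with kicks $2,-2,0$, and then forks. The *high* branch has kicks $1,-3,1$, and its first transition has $\theta=0.995$. The *low* branch has kicks $-3,0,0$, and its first transition has $\theta=1.01$.

We chain copies of these operations, with fresh interior states, into the following program.

**(P1)** For $i=1,2$: perform $\mathrm{ADD}_i(3)$, repeat $\mathrm{TEST}_i$ until it takes the low branch, and perform $\mathrm{ADD}_i(1)$.

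**(P2)** Run $\mathcal M$. An increment becomes $\mathrm{ADD}_i(3)$. A test becomes three successive copies of $\mathrm{TEST}_i$. If all three are high, take the nonzero jump. As soon as one is low, perform $\mathrm{ADD}_i(1)$ and take the zero jump.

Let $\mathcal Q$ be the resulting set of states. It contains the initial state $q_0$ and two halting states $q_+,q_-$. The halting states have no outgoing transitions.

### A.2 The data

The *fine coordinates* are indexed by $\mathcal K=\mathcal Q\cup\{z_1,z_2,a,a'\}$. The *core space* has the orthonormal basis $\{e_k\}_{k\in\mathcal K}\cup\{e_b,e_g,e_1,e_2,e_3\}$. The input space is obtained by adding $N$ further orthonormal vectors $u_1,\dots,u_N$, where $N$ is a perfect square. Put

$$e_0=-\frac1{\sqrt N}\sum_{l=1}^Nu_l,\qquad K=|\mathcal K|,\qquad L=10K,\qquad\gamma=10^{-3}.$$

The *core points* are as follows, where $\mu>0$ is a small parameter.

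| Name | Label | Input |
|---|---|---|
| funnel, two for each $k\in\mathcal K$ | $-1$ | $\pm Le_k-e_b$ |
| floor, $i=1,2$ | $-1$ | $-\frac1{10}e_{z_i}$ |
| transition $(q,q',i,\kappa,\theta)$ | $-1$ | $e_q-e_{q'}-\frac{\kappa}{10}e_{z_i}-\theta\gamma e_g$ |
| starter | $+1$ | $e_1+10Le_b+3e_a-\frac\gamma4e_g+\mu e_0$ |
| latch | $-1$ | $e_a+e_{a'}$ |
| pulse | $-1$ | $\frac12e_a+\frac32e_{a'}-e_{q_0}$ |
| readout $\pm$ | $+1$ | $e_{q_\pm}-\frac\gamma2e_g$ |
| lift $\pm$ | $-1$ | $\frac12e_{q_\pm}-2\gamma e_g$ |

Next define

$$\phi=e_{z_1}+e_{z_2}-e_a+\tfrac{10}{\gamma}e_g+2Le_b-20L^2e_1,\qquad S=\|\phi\|^2+2,$$

$$\tilde E_\pm=\phi+e_{q_\pm}+e_2\pm\tfrac{S-1}2e_3,\qquad E_\pm=\tfrac2{S+1}\tilde E_\pm,$$

$$d=-e_b-e_1+\tfrac1\gamma e_g-Se_2,\qquad \nu=-e_0+\alpha(\phi-Se_2),$$

where $\alpha>0$ is small. The vectors $E_\pm$ have unit norm. Let $\rho_-=1$ and $\rho_+=1/\lceil3/\delta\rceil$. The remaining points are as follows.

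| Name | Label | Input | Copies |
|---|---|---|---|
| drive | $+1$ | $(\Lambda/R)\,e_0$ | $R$ |
| exit $\pm$ | $+1$ | $(\rho_\pm\Lambda/R)\,E_\pm$ | $R/\rho_\pm$ |
| launcher, $l=1,\dots,N$ | $-1$ | $N^2(u_l-\alpha d/\sqrt N)$ | 1 |
| sink | $-1$ | $\nu$ | $N^6$ |

The copies of the drive sum to $\Lambda e_0$, and the copies of exit $\pm$ sum to $\Lambda E_\pm$. The other objects in Theorem 1 are

$$\bar w_\pm=e_0+E_\pm,\qquad x_*=E_+-\tfrac12e_0,\qquad f_\pm(x)=\frac R\Lambda\,\sigma\Big(\Big\langle e_0+\frac{E_\pm}{\rho_\pm},x\Big\rangle\Big)-\frac{\sigma(\langle\nu,x\rangle)}{\|\nu\|^2}.$$

### A.3 Parameters and geometry

Substituting the first table gives, for every core input $x$,

$$\langle x,\phi\rangle\le-\tfrac1{10},\qquad\langle x,E_\pm\rangle<0.\tag{4}$$

Also $\langle\tilde E_+,\tilde E_-\rangle=(S-1)-(S-1)^2/4<0$. In particular, $\bar w_+$ and $\bar w_-$ make an angle larger than $\pi/3$.

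Take $\mu=0$ for the moment, and let $X$ be one plus the sum of the norms of the core inputs. Choose an integer $\Lambda$ such that

$$\Lambda\,\langle x/\|x\|,E_\pm\rangle\le-10X\quad\text{whenever $x$ is a core input or }x=E_\mp.\tag{5}$$

Then choose, in this order, a small rational $\alpha$, a large $N$ and a small rational $\mu$. Finally, choose an integer $R\ge4\Lambda$ that exceeds the total number of core points, launchers and sink copies. Exit $+$ then makes up at least a fraction $1-\delta$ of the training set.

We use the following conventions.

- An $O(\cdot)$ term in $\alpha$, $N$ or $\mu$ hides a constant computable from the parameters chosen earlier.
- $C$ denotes a computable constant independent of $\mu$, $\eta$ and $\epsilon$.
- $O(\cdot)$ terms in $\eta$ and $\epsilon$ may depend on all parameters of the training set, and $o(1)$ refers to $\max\{\eta,\epsilon\}\to0$.

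The proof imposes finitely many smallness conditions on $\alpha$, $1/N$ and $\mu$. None involves the running time of $\mathcal M$, so the training set is computable.

**Lemma 1.**

(a) *The launchers and the sink have pairwise positive inner products, and $\langle u_l-\alpha d/\sqrt N,\nu\rangle\ge1/(2\sqrt N)$.*

(b) *A vector within angle $1/N$ of $\nu$ activates exactly the launchers and the sink. The pre-activation of each launcher is at least twice that of the sink.*

(c) *Let $w=pe_0+p'E_\omega+w^\perp$, where $p,p'>0$, $p/p'\in[\rho_\omega/4,4]$ and $\|w^\perp\|\le p'/N$. Then $w$ activates exactly the drive and exit $\omega$.*

(d) *The training set is linearly separable, and $f_+(x_*)>0>f_-(x_*)$.*

*Proof.* (a) Two distinct launchers have inner product $N^3\alpha^2\|d\|^2$. The displayed inner product equals $(1-O(\alpha^2))/\sqrt N$.

(b) By (4), every core input satisfies $\langle x,\nu\rangle\le-\alpha/10$. Also $\langle\tilde E_\pm,\nu\rangle=-2\alpha$ and $\langle e_0,\nu\rangle=-1$. For large $N$, these bounds and (a) survive a rotation by $1/N$. The factor $N^2$ in the launchers gives the second claim.

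(c) Suppose first that $w^\perp=0$. The core points and the opposite exit are inactive by (5), since $\mu$ is small. The pre-activation of the sink is at most $-p$. That of a launcher, divided by $N^2$, is $(-p+O(\alpha)p')/\sqrt N\le-p/(2\sqrt N)$. For large $N$, adding $w^\perp$ changes no sign.

(d) The vector $\phi+10(e_{q_+}+e_{q_-})+10Le_b$ classifies all core points and both exits correctly. Adding a large multiple of $e_0$ takes care of the other points. Finally, $0<\langle\nu,x_*\rangle<\frac12$. The first term of $f_\omega(x_*)$ is at least $2$ for $\omega=+$ and is zero for $\omega=-$. ∎

## B Neuron Dynamics under Small Initialization

Let $P$ be the orthogonal projection onto the span of $e_0$ and the core space. Its rank does not depend on $N$. For a standard normal $Z$ we have $\mathbb E\,\sigma(Z)=(2\pi)^{-1/2}\approx0.399$. By Chebyshev's inequality, for $N$ large, with probability at least $1-\delta$ every $\xi=\xi_j$ satisfies

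$$\|\xi\|\le2\sqrt N,\qquad\|P\xi\|\le N^{1/4},\qquad0.35\le\frac1N\sum_l\sigma(\langle\xi,u_l\rangle)\le0.45.\tag{6}$$

The last two conditions imply that some $\langle\xi,u_l\rangle$ is at least $0.3$ and some other is at most $-0.3$. From now on we assume (6). All estimates are deterministic and uniform on this event.

In Appendices B and C we measure weights in units of $\epsilon\sqrt N$. For given residuals, (1) is homogeneous in $(w_j,v_j)$, so it keeps its form. We consider one neuron at a time and drop its index. Define its *stride* and *velocity* by

$$s_t=\eta|v(t)|,\qquad F_t=\operatorname{sign}(v(0))\sum_{i\text{ active}}r_iy_ix_i.$$

As long as $v$ keeps its sign,

$$w(t+1)=w(t)+s_tF_t,\qquad|v(t+1)|=|v(t)|+\eta\langle w(t),F_t\rangle.\tag{7}$$

We call $\tau=\sum_{t'<t}s_{t'}$ the *clock* of the neuron. Speeds are measured with respect to this clock.

**Lemma 2.** *Fix $T$, and let $B=\sum_i\|x_i\|$. For small $\eta,\epsilon$ and all $t\le\lceil T/\eta\rceil$,*

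$$\|w\|+|v|\le4e^{2B\eta t},\qquad r_i=1+O(\epsilon^2),\qquad\|w\|^2-v^2=O(\eta).$$

*Proof.* While all residuals are at most 2, a step multiplies $\|w\|+|v|$ by at most $1+2B\eta$. The network outputs are then $O(\epsilon^2)$, so $r_i=1+O(\epsilon^2)\le2$, and the induction continues. A step changes $\|w\|^2-v^2$ by $\eta^2(v^2\|F_t\|^2-\langle w,F_t\rangle^2)=O(\eta^2)$. ∎

The number $B$ is bounded independently of $\mu$ and $R$. Lemma 3 below shows that $\|w\|\ge1/(10\sqrt N)$ as long as $v$ has kept its sign. Since $v$ moves by $O(\eta)$ per step, Lemma 2 then implies that the sign never changes, that $|v|=(1+o(1))\|w\|$, and that

$$\tau\ge\eta t/(20\sqrt N).\tag{8}$$

Every stage below lasts a computable amount of clock time. We take $T$ so large that, by (8), all stages are complete at step $\lceil T/\eta\rceil$. Appendix C concerns only the steps up to this one.

## C Proof of Theorem 1: Early Alignment Phase

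### C.1 Launch

**Lemma 3.** *Every neuron satisfies $\|w\|\ge1/(10\sqrt N)$ throughout. Moreover:*

(a) *From clock time $1$ on, every negative neuron is within angle $1/N$ of $\nu$.*

(b) *At clock time $1/N+o(1)$, the projection of a positive neuron on the core space is $Ad+O(N^{-1/4})$, for some $A\in[\alpha/4,\alpha/2]$. From then on the drive is active, and the launchers and the sink are inactive.*

*Proof.* Let $\pi_l=\langle w,u_l-\alpha d/\sqrt N\rangle$. The core points, the drive and the exits together contribute a velocity that lies in the range of $P$ and is bounded independently of $\alpha$ and $N$. Call it the *background velocity*.

(a) By (6), some $\pi_l$ is initially at least $0.2/\sqrt N$. By Lemma 1(a), it increases at speed at least $N^2/2$. This gives the norm bound and keeps that launcher active. Hence $\langle w,\nu\rangle$ increases at speed at least $N$, and the sink is active from clock time $\frac12$ on. The sink contributes a velocity $(1+o(1))N^6\nu$, whereas all other points contribute $O(N^3)$. This proves (a).

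(b) Consider $\tau\le1/N$. The sink is active only when $\langle w,\nu\rangle>0$. This quantity starts at $O(N^{-1/4})$, is lowered by the launchers, and is raised by at most $O(1/N)$ by the background. So the total displacement caused by the sink is $O(N^{-1/4})$. We can therefore write

$$w=w(0)-\sum_la_l\Big(u_l-\frac{\alpha d}{\sqrt N}\Big)+\varrho,\qquad a_l\ge0,\quad P\varrho=\varrho,\quad\|\varrho\|=O(N^{-1/4}),$$

where each $a_l$ is nondecreasing. With $A=\frac\alpha{\sqrt N}\sum_la_l$, this gives

$$\pi_l=\frac{\langle\xi,u_l\rangle-\alpha\|d\|^2A+O(N^{-1/4})}{\sqrt N}-a_l.\tag{9}$$

The coefficient $a_l$ grows only when $\pi_l>0$. Thus $\sqrt N a_l\le\sigma(\langle\xi,u_l\rangle)+O(N^{-1/4})$, and (6) gives $A\le\alpha/2$.

A positive $\pi_l$ decreases at speed at least $N^2/2$. So at clock time $1/N$, all $\pi_l$ are at most $O(\eta)$. By (9),

$$\sqrt Na_l\ge\sigma(\langle\xi,u_l\rangle)-O(\alpha^2)-O(N^{-1/4}),$$

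and hence $A\ge\alpha/4$. It follows that $w[0]=A/\alpha+O(N^{-1/4})\ge\frac15$. In particular, the drive is active and the sink is not.

No training point lowers $w[0]$ for a positive neuron, so the drive stays active. The background therefore changes $\pi_l$ at a rate of at most $(-\Lambda/2+O(\alpha))/\sqrt N<0$, and it also lowers $\langle w,\nu\rangle$. Any launcher that is still active switches off within $O(1)$ steps. Neither the launchers nor the sink become active again.

Finally, take $l$ with $\langle\xi,u_l\rangle\le-0.3$. By (9) and the previous paragraph, $\pi_l\le-0.2/\sqrt N$ at all times. This gives the norm bound. ∎

By Lemma 1(b), negative neurons activate no core point after clock time 1. In the rest of this appendix the neuron is positive.

### C.2 Collapse

**Lemma 4.** *By clock time $1$, the neuron reaches a state in which only the drive is active,*

$$|w[b]|+\sum_{k\in\mathcal K}|w[k]|\le C\eta,\qquad w[z_1]\ge0,\qquad w[z_2]\ge0,$$

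*and, up to errors $O(N^{-1/4})$,*

$$w[1]=-A,\qquad w[g]=A/\gamma,\qquad w[2]=-SA,\qquad w[3]=0.\tag{10}$$

*Proof.* After the launch, (10) holds, $w[b]=-A+O(N^{-1/4})$, and the fine coordinates are $O(N^{-1/4})$. We will show that $-1.1A\le w[b]\le C\eta$ and $L|w[k]|\le1.1A$ throughout this stage. Under these bounds and (10), the transitions, readouts, lifts, starter and exits are inactive. So (10) persists, and the only core points that act are the funnel, the floors, the latch and the pulse.

While $w[b]<0$, at least one funnel point of each pair is active. Hence $w[b]$ increases at a speed between $K/2$ and $3K$. We claim that during this period

$$L|w[k]|+w[b]\le C\eta\quad\text{for every }k\in\mathcal K.$$

The left side is initially negative, and one step changes it by at most $C\eta$. When it is positive, exactly one point of the $k$-th pair is active. The step then moves $w[k]$ toward zero by between $Ls_t/2$ and $2Ls_t$. If $w[k]$ crosses zero, it ends with size at most $C\eta$. Otherwise the left side changes by at most $(3K-L^2/2)s_t<0$. This proves the claim.

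Let $w'$ be the projection of $w$ on $e_b$ and the fine coordinates. At the first step with $w[b]\ge0$, we have $\|w'\|\le C\eta$. We now use the perceptron argument [22]. By (4), a step in which a core point is active raises $\langle w',\phi\rangle$ by at least $s_t/20\ge\eta/C$. It raises $\|w'\|^2$ by at most $C\eta^2$, because its displacement has negative inner product with $w'$. After $k$ such steps we obtain $k\le C\sqrt{1+k}$. So after at most $C$ steps no core point is active, and still $\|w'\|\le C\eta$. Inactivity of the floors means that $w[z_i]\ge0$. ∎

By (8), all neurons have completed these stages by step $T_1/\eta$, where $T_1=20\sqrt N$.

After the collapse, only the drive acts until the first step $t_0$ at which the starter becomes active. The pre-activation of the starter is $\mu w[0]-\frac54A+O(N^{-1/4})$. So at $t_0$ we have $w[0]\in[A/\mu,2A/\mu]$, while the rest of $w$ has norm at most $C$. For small $\mu$, Lemma 2 gives $t_0>T_1/\eta$ for every positive neuron. Moreover, at step $t_0$,

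$$|w[b]|+\sum_{k\in\mathcal K}|w[k]|=O(\mu)\,s_{t_0}.\tag{11}$$

### C.3 Simulation of the machine

The counters need a sharper bound on some residuals than Lemma 2 gives. It comes from the following property.

**(H)** *After step $T_1/\eta$, at every neuron, every transition and floor has pre-activation at most twice the stride of that neuron.*

We prove (H) by induction on the step, simultaneously for all neurons. The description below, and in C.4, of a neuron at a given step uses (H) only at earlier steps, and it implies (H) at that step. For negative neurons, and for positive neurons before $t_0$, these points are inactive. Under (H), the network output on such a point is $O(\eta\epsilon^2)$. Therefore

$$r_i=1+O(\eta\epsilon^2)\quad\text{for all transitions and floors}.\tag{12}$$

Write $\hat w=w(t)/s_t$ and $\beta=\gamma\hat w[g]$.

**Lemma 5.** *Suppose that $\mathcal M$ halts with verdict $\omega$. For small $\eta,\epsilon$, there is a step $t_1\le t_0+\sqrt\mu/\eta$ at which:*

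- *the projection of $\hat w$ on the states and counters is $e_{q_\omega}+O(\sqrt\mu)$;*
- *$|\beta-1|\le10^{-3}$;*
- *the active points are exactly the drive, the starter, the latch and readout $\omega$;*
- *$\langle w,\tilde E_\pm\rangle\le-SA/2$.*

*Proof.* We work in the window $t_0\le t\le t_0+\sqrt\mu/\eta$, up to the arrival of the token at a halting state. Steps 1–5 assume that the exits have been inactive so far. Step 6 shows that they then remain inactive.

**Step 1: the stride.** In the window, $w$ changes by $O(\sqrt\mu)\|w\|$. The function $G$ in (3) is Lipschitz and homogeneous, and $G(e_0)=\Lambda+\mu$. By (7),

$$\Delta_t:=s_{t+1}-s_t=\eta^2\big(G(w)+O(\epsilon^2)\big)=\eta\Lambda s_{t_0}\big(1+O(\sqrt\mu)\big).\tag{13}$$

The middle expression also shows that, over a bounded number of steps, $\Delta_t$ changes by a factor $1+o(1)$.

**Step 2: inserting the token.** At $t_0$, the starter is the only active core point. Its own contribution keeps it active. From then on, each step raises $w[b]$ by at least $9Ls_t$ and changes each fine coordinate by at most $5s_t$. So the funnel stays inactive.

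By (11), after one step $(\hat w[a],\hat w[a'])=(3,0)+O(\mu)$. The latch and the pulse are now both active. After the next step, up to $O(\mu)$,

$$(\hat w[a],\hat w[a'])=(4.5,-2.5),\qquad\hat w[q_0]=1.$$

The latch is still active, and the pulse is not. In each later step, the starter and the latch together add $((2,-1)+o(1))s_t$ to $(w[a],w[a'])$. This raises the pre-activation of the latch. It lowers $\frac12w[a]+\frac32w[a']$, which is already close to $-1.5s_t$. Step 3 shows that $\hat w[q_0]\ge-O(\sqrt\mu)$. So the latch stays active and the pulse stays inactive.

**Step 3: the control.** We claim that at each later step there are a state $q$ and integer *levels* $c_1,c_2\in[-3,3]$ such that the projection of $\hat w$ on the states and counters is

$$e_q+\tfrac1{10}(c_1e_{z_1}+c_2e_{z_2})+O(\sqrt\mu).\tag{14}$$

Given (14), a transition with source $q$ has normalized pre-activation

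$$1-\kappa c_i/100-\theta\beta+O(\sqrt\mu).$$

Any other transition has normalized pre-activation at most $0.09-\beta/2+O(\sqrt\mu)$. Suppose that $|\beta-1|\le10^{-3}$. Then only transitions with source $q$ can be active, and:

- a transition with $\theta=\frac12$ is active;
- at a fork, only the high transition is active if $c_i=0$, and only the low one if $c_i=1$;
- a waiting transition is active exactly when $\beta$ is below a threshold $1+O(\sqrt\mu)$.

The readouts and lifts are inactive unless $q$ is a halting state.

The starter lowers $\beta$ by $\gamma^2/4+o(1)$ per step, and an active transition raises it by $\theta\gamma^2+o(1)$. So $\beta$ decreases in steps with no active transition, and increases by at most $\gamma^2$ in the other steps.

Initially, $\beta$ is of order $\mu/\eta$ and no transition is active. It decreases by at least $\gamma^2/5$ per step until the waiting transition at $q_0$ acts. From then on, $\beta$ decreases only when $\beta\ge1-O(\sqrt\mu)$. Each operation starts with $\beta\le1+O(\sqrt\mu)$ and uses at most seven transitions. Hence $|\beta-1|\le10^{-3}$ persists, and each later wait lasts at most $10^4$ steps.

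An active transition moves the token to its target and adds its kick to $c_i$. Floor $i$ is active exactly when $w[z_i]<0$, and then it adds 1 to $c_i$. Step 4 lists the resulting levels, which lie in $[-3,3]$. By (12) and (13), each step adds at most $C\eta$ to the error in (14). The total error over the window is thus $O(\sqrt\mu)$, which proves the claim.

**Step 4: the operations.** Both levels are zero between operations. At the start of an operation on counter $i$, write $\Delta$ for the current value of $\Delta_t$, and define the *reading*

$$m=10\,w[z_i]/\Delta.$$

Let $c(t)$ be the level of this counter before step $t$. Suppose that $c(t')=c(t'')=0$ for two steps $t'<t''$ of the operation. By (12), (13) and summation by parts, the change in $10w[z_i]$ between them is

$$\begin{aligned}\sum_{t=t'}^{t''-1}\big(c(t+1)-c(t)\big)s_t+o(\Delta)&=-\sum_{t=t'}^{t''-1}c(t+1)\Delta_t+o(\Delta)\\&=-\Delta\Big(\sum_{t=t'+1}^{t''}c(t)+o(1)\Big).\end{aligned}\tag{15}$$

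The floor acts whenever the level is negative, and never when it is positive. At level zero, its activity depends on the sign of the residue.

Assume $m\ge0$ for ADD, and $m\ge\frac12$ for TEST. In TEST, the first two kicks produce the levels $2,0$. By (15), we then have $10w[z_i]=(m-2+o(1))\Delta$. The third kick is zero, and there are two cases.

- If $w[z_i]<0$, the floor raises the level to 1, and the low branch is taken.
- If $w[z_i]\ge0$, this coordinate does not change. The floor is inactive in this step and the next, and the high branch is taken.

Altogether, up to $o(1)$ in the last two columns:

| Operation | Kicks | Successive levels | Condition | Change in $10w[z_i]/\Delta$ |
|---|---|---|---|---|
| $\mathrm{ADD}_i(k)$ | $-k,\,k-1$ | $-k,\,0$ | | $+k$ |
| $\mathrm{TEST}_i$, high | $2,-2,0,1,-3,1$ | $2,0,0,1,-2,0$ | $m\ge2$ | $-1$ |
| $\mathrm{TEST}_i$, low | $2,-2,0,-3,0,0$ | $2,0,1,-2,-1,0$ | $m\le2$ | $0$ |

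In each case $w[z_i]$ is positive at the end. It therefore stays fixed until the next operation on counter $i$.

**Step 5: the program.** In (P1), the first ADD gives a reading of at least $3-o(1)$. By (13), each high TEST lowers $w[z_i]$ by at least $\eta\Lambda s_{t_0}/20$. By (11), the loop therefore ends after $O(\mu/\eta)$ steps.

The loop ends with a high TEST followed by a low one. So the final reading lies in $[1-o(1),2+o(1)]$, whatever errors occurred earlier. The operation $\mathrm{ADD}_i(1)$ raises it by $1+o(1)$. By (13), the unit $\Delta_t$ changes only by a factor $1+O(\sqrt\mu)$ while the other counter is reset. Thus both readings lie in $[1.9,3.1]$ at the start of (P2).

In (P2), we say that a reading *represents* the integer $k\ge0$ if it is within $o(1)$ of $3k+[1.9,3.1]$.

- $\mathrm{ADD}_i(3)$ turns a representation of $k$ into one of $k+1$.
- If $k\ge1$, all three tests are high, and the result represents $k-1$.
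- If $k=0$, one of the three tests is low. The reading is then within $o(1)$ of $[1,2]$, and $\mathrm{ADD}_i(1)$ restores a representation of $0$.

The machine halts after a number of instructions that does not depend on $\eta$ or $\epsilon$. So the accumulated error is $o(1)$, and the simulation is faithful. The token reaches $q_\omega$ at a step $t_1=t_0+O(\mu/\eta)+O_{\mathcal M}(1)$, which lies in the window for small $\eta$. This is the only place where the running time of $\mathcal M$ is used.

**Step 6: the exits.** Put $V=e_1+10Le_b+2e_a-e_{a'}$, so that $\langle V,\tilde E_\pm\rangle=-2$. After a clock time $\tau'$ has elapsed since $t_0$, the displacement in the core space is $\tau'V$, plus a nonpositive multiple of $e_g$, plus $o(1)$. Hence $\langle w,\tilde E_\pm\rangle$ exceeds its value at $t_0$ by at most $o(1)$. By (10), that value is

$$(20L^2+10/\gamma^2-S)A+O(N^{-1/4})\le-\tfrac34SA.$$

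This proves the last claim of the lemma. ∎

### C.4 Exit

After $t_1$, readout $\omega$ raises $\hat w[q_\omega]$ by $1+o(1)$ per step, while $\beta$ falls by less than $\gamma^2$ per step. Within five steps, lift $\omega$ becomes active too. From then on, the velocity in the core space is

$$V'=V+\tfrac12e_{q_\omega}+\tfrac54\gamma e_g,$$

up to $o(1)$, and the counters and the other state coordinates do not move. This motion raises the pre-activations of the starter, the latch, readout $\omega$ and lift $\omega$. It raises that of no other core point. So it continues until an exit becomes active.

We have $\langle V',\tilde E_\omega\rangle=11$ and $\langle V',\tilde E_{-\omega}\rangle=10.5$. At $t_1$, the two numbers $\langle w,\tilde E_\pm\rangle$ are at most $-SA/2$, and by (10) they differ by $O(N^{-1/4})$. So exit $\omega$ becomes active after a bounded clock time. At that moment,

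$$\langle w,\tilde E_{-\omega}\rangle\le-SA/46+O(N^{-1/4})<0.$$

The velocity now contains the term $(1+o(1))\Lambda E_\omega$, while the core points contribute at most $2X$ in norm. By (5), exit $\omega$ stays active. Also, $\langle w,x/\|x\|\rangle$ decreases at speed at least $X$ for every core input $x$ and for the opposite exit. In particular, (H) continues to hold.

After a further bounded clock time, only the drive and exit $\omega$ are active, and the velocity is $\Lambda(e_0+E_\omega)+o(1)$. We let this last stage run for a sufficiently long, computable, clock time. At step $\lceil T/\eta\rceil$, every positive neuron is then within angle $\delta$ of $\bar w_\omega$. It has the orthogonal decomposition

$$w_j=p_je_0+p_j'E_\omega+w_j^\perp,\qquad\|w_j^\perp\|\le p_j'/N,\tag{16}$$

where $(p_j,p_j',v_j)$ agrees, within 1% in each coordinate, with a positive multiple of $(1,1,\sqrt2)$. Together with Lemma 2, this proves the first part of Theorem 1. ∎

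## D Proof of Theorem 1: Final Convergence

We return to the original units and consider $t\ge\lceil T/\eta\rceil$. We show by induction that the positive neurons satisfy the hypotheses of Lemma 1(c), and the negative neurons those of Lemma 1(b). The two groups then activate disjoint sets of points, and all residuals are at most 1.

We use two elementary facts. For $u\ge0$, we have $e^{-u}\le-\ell'(u)\le2e^{-u}$. Also, if $0\le c\le1$ and $0<\zeta_0\le\zeta\le1$, then

$$(Y,v)\mapsto(Y+cv,\ v+c\zeta Y)\quad\text{preserves the condition }\zeta_0Y\le v\le Y.\tag{17}$$

### D.1 Positive neurons

Write $\rho=\rho_\omega$. In this subsection, sums and vectors range over the positive neurons. The outputs on the drive and on exit $\omega$ are

$$\psi=\frac\Lambda R\sum_jv_jp_j,\qquad\psi'=\frac{\rho\Lambda}R\sum_jv_jp_j'.$$

Let $r$ and $r'$ be the corresponding residuals. The vectors $w_j^\perp$ stay fixed, and

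$$p_j\leftarrow p_j+\eta\Lambda rv_j,\qquad p_j'\leftarrow p_j'+\eta\Lambda r'v_j,\qquad v_j\leftarrow v_j+\eta\Lambda(rp_j+r'p_j').\tag{18}$$

**Invariant region.** Suppose that $p_j/p_j'\in[\rho/4,4]$ has held so far. Apply (17) with $Y=p_j+p_j'$, $c=\eta\Lambda(r+r')$ and $\zeta_0=\rho/5$. It shows that $v_j/(p_j+p_j')\in[\rho/5,1]$. Hence one step changes $p_j/p_j'$ by a factor $1+O(\eta)$.

All the triples $(p_j,p_j',v_j)$ undergo the same linear map, and its entries are nonnegative. The coordinatewise comparisons stated after (16) are therefore preserved between neurons. In particular, the ratios $p_j/p_j'$ of any two neurons stay within a factor $1.1$ of each other.

Now fix one neuron.

- If its ratio exceeds 2, all ratios exceed 1. Then $\psi\ge\psi'$ and $r\le r'$, so its ratio decreases.
- If its ratio is below $\rho/2$, all ratios are below $\rho$. Then $\psi\le\psi'$ and $r\ge r'$, so its ratio increases.

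Its ratio thus stays in $[\rho/3,3]$, and all ratios stay in $[\rho/4,4]$. Since $p_j'$ increases, the bound in (16) persists. This closes the induction.

**Growth.** The numbers $p_j,p_j',v_j$ are now all comparable with one another, uniformly in $j$ and $t$. So $\psi\asymp\psi'\asymp\|v\|^2$. Put $\psi_*=\min\{\psi,\psi'\}$. By (18), one step increases $\psi_*$ by an amount comparable to $\eta\psi_*e^{-\psi_*}$. Therefore $\psi_*\to\infty$, and $e^{\psi_*}$ has increments comparable to $\eta\psi_*$. It follows that $\psi_*/\log t\to1$.

**Direction.** Let $\chi_j=p_j-\rho p_j'$, so that $\langle v,\chi\rangle=(R/\Lambda)(\psi-\psi')$. One step changes $\|\chi\|^2$ by

$$2\eta R\,(r-\rho r')(\psi-\psi')+\eta^2\Lambda^2(r-\rho r')^2\|v\|^2.$$

The first term is positive only if $0<\psi-\psi'<\log(2/\rho)$. Also, $(r+r')\|v\|^2$ is bounded. So the change is at most a constant times $\eta(r+r')$. In the same step, $\log\|v\|$ increases by at least a constant times $\eta(r+r')$.

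Hence $\|\chi\|^2=O(\log\|v\|)$ as $t\to\infty$, and $p_j/p_j'\to\rho$ for every $j$. All positive neurons converge in direction to $e_0+E_\omega/\rho$, and $\psi/\log t\to1$. Their contribution to $f_t(x)/\log t$ therefore tends to the first term of $f_\omega(x)$.

### D.2 Negative neurons

Let $\psi_0=-f(\nu)>0$, and let $r_0$ be the residual of the sink. By Lemma 1(b), every launcher has margin at least $2\psi_0$, and hence residual at most $r_0$. The velocity of every negative neuron is thus

$$F=r_0N^6\big(\nu+O(N^{-3})\big).$$

It lies in the convex cone of angle $1/N$ around $\nu$, so the neuron stays in this cone.

Apply (17) to $|v_j|$ and $Y=2\langle w_j,\nu\rangle/\|\nu\|$, with $\zeta_0=\frac15$. Here $\zeta$ is close to $\frac14$, and initially $|v_j|/Y$ is close to $\frac12$. We obtain $|v_j|\asymp\|w_j\|$. As in D.1, the increments of $\psi_0$ are then comparable to $\eta\psi_0e^{-\psi_0}$, and $\psi_0/\log t\to1$.

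The residual of each launcher is at most $2e^{-\psi_0}r_0$, so the direction of $F$ tends to that of $\nu$. The norms of the negative neurons diverge, because their logarithms have comparable increments. Hence these neurons converge in direction to $\nu$. Their contribution to $f_t(x)/\log t$ tends to the second term of $f_\omega(x)$.

### D.3 Accuracy

Exit $+$ makes up at least a fraction $1-\delta$ of the training set. If $\omega=+$, its output is positive and increasing from step $\lceil T/\eta\rceil$ on. If $\omega=-$, no neuron activates it from that step on, so its output is zero. This completes the proof of Theorem 1. ∎

## E Proofs of the Corollaries

*Proof of Corollary 1.* Take $\delta=0.01$. Composing a distinguishing algorithm with the construction of Theorem 1 would contradict Fact 1.

For gradient flow, fix $\epsilon\le\eta_0$ and place step $t$ at time $\eta t$. The alignment statement at time $T$ passes to every locally uniform limit as $\eta\to0$. From time $T$ on, the output on exit $+$ is zero if $\omega=-$. If $\omega=+$, it is bounded below by a positive number independent of $\eta$. So the accuracy statement passes to the limit as well. ∎

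*Proof of Corollary 2.* Suppose that such a function exists. Given any machine, compute its training set and $T$. Choose a rational $\eta=\epsilon$ below both the proposed threshold and $1/B$. Fix the signs so that neuron 1 is positive and the others are negative. Consider the sign of

$$Z=\big\langle w_1(\lceil T/\eta\rceil),\ \bar w_+-\bar w_-\big\rangle.$$

If the machine halts, this sign equals its verdict with probability at least $0.9$.

We claim that, for every machine, almost surely neither $Z$ nor any pre-activation up to this step is zero. Freeze a sequence of activation patterns. The iterates then become real-analytic functions of the initialization, on the connected set where all $\xi_j\ne0$. Scale the initialization toward zero. To leading order, each pair $(w_j,v_j)$ is a linear image of its initial value, and this linear map is invertible because $\eta B<1$. For either sign, the vectors $(\xi,\pm\|\xi\|)$ span $\mathbb R^{D+1}$. So none of the finitely many functions in question vanishes identically, and their zero sets have measure zero. This proves the claim.

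Consequently, almost every initialization lies in a dyadic box on which interval arithmetic certifies the sign of $Z$. Enumerate such boxes until their union has Gaussian measure greater than $0.9$. Estimate to within $0.1$ the measure certified for each sign, and output the sign with the larger estimate. This procedure halts on every machine, and it returns the verdict of every halting machine. This contradicts Fact 1. ∎
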